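# The Consistency–Robustness Frontier for Advice in Repeated Games with No-Regret Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer plays a repeated bimatrix game against a no-regret learner while holding an untrusted prediction of the learner's payoffs. Handina et al. (2026) showed that, in some game, the optimizer cannot both approach the Stackelberg value under good advice and have no regret under bad advice. We determine the whole trade-off, in almost every game, against learners with sublinear adaptive regret. If regret $\rho T$ is tolerated for some $\rho>0$, the best payoff that exact advice can guarantee is the value of a linear program. At $\rho=0$ it is instead the worst payoff of a *flat* equilibrium, which can be near $0$ even when every Nash equilibrium pays nearly $1$. Both values remain upper bounds against general no-regret and no-swap-regret learners, and for these learners too the worst-case loss is exactly $(1-\sqrt\rho)^2$. If a bound $R$ on the learner's adaptive regret is known, the jump at zero disappears, and the optimal error of deterministic algorithms is $\Theta(T^{2/3}R^{1/3})$.

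## 1 INTRODUCTION

No-regret algorithms are a standard way to play a repeated game without a model of the opponent. A player who does have a model can aim higher. Knowing the payoffs of a no-regret learner is generically enough to approach the Stackelberg value, and no more can be obtained if the learner has no swap regret (Deng et al., 2019).

When the model is a machine-learned prediction, it may be wrong. One then wants an algorithm that is *consistent*, earning a high payoff when the advice is right, and *robust*, having low regret when it is not. The main theorem of Handina et al. (2026) states that there is a game in which near-Stackelberg consistency and no-regret robustness are incompatible. It does not identify the affected games, measure the loss, or say what a weaker regret requirement would buy. We therefore ask:

<p align="center"><i>In a given game, how much payoff can advice guarantee to an optimizer who must keep its regret below a given level?</i></p>

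**Contributions:** Theorem 3.2 answers this question for almost every game and every regret level $\rho T$, against learners with sublinear regret on all intervals. The answer is a linear program for $\rho>0$ and a minimum over flat equilibria for $\rho=0$. The impossibility half allows randomized optimizers and uses a smaller class of learners than the earlier theorem does.

Theorem 3.3 treats the original formulation, where low regret is required only under inaccurate advice. For small accuracy thresholds the frontier at $\rho>0$ is unchanged. In particular, the earlier impossibility holds in every generic game whose Stackelberg outcome is not a Nash equilibrium.

Theorem 3.4 gives the exact regret needed for Stackelberg consistency, and the exact worst-case frontier, without any adaptivity assumption. Theorem 3.5 gives the optimal finite-horizon error when the learner's regret bound is known.

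### 1.1 Related Work

**Decision Making with Predictions:** Consistency and robustness are the usual criteria for algorithms with predictions (Lykouris and Vassilvitskii, 2018). Li et al. (2024) study a related trade-off for untrusted beliefs about an opponent's type. Our model and our measure of advice quality are those of Handina et al. (2026).

**Optimizing Against Learners:** We use the perturbation of Deng et al. (2019) to make best responses strict. Zhang et al. (2025) show that the Stackelberg value cannot in general be obtained from a learner with unknown payoffs, and that with known payoffs the optimal loss is of order $\sqrt{RT}$. Like their impossibility result and that of Handina et al., Theorem 3.3 rests on one type of learner imitating another. Arunachaleswaran et al. (2025) optimize over no-regret algorithms when the opponent responds rationally to the algorithm. Our opponent is the worst learner in a class.

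**Regret and Equilibria:** The closest technical work is that of Brown et al. (2023). Our linear program at $\rho=0$ is one of their generalized equilibrium values, and its use as an upper bound follows their argument. They attain such values with a coordinated *pair* of algorithms that follow a script and fall back to regret minimization. We borrow this device, but control only one player. Flatness is similar in spirit to the information-value-free equilibria of Hartline et al. (2026). Spending only what has already been gained is an idea from safe opponent exploitation (Ganzfried and Sandholm, 2015), which we apply to negative regret.

## 2 PRELIMINARIES

The optimizer has $N$ actions $\mathcal A$ and the learner has $M$ actions $\mathcal B$. The payoff matrices $\mathbf A,\mathbf B\in[0,1]^{N\times M}$ define bilinear utilities $u_A,u_B$ and sets of pure best responses $BR_A,BR_B$. In each round $t\le T$ the players simultaneously choose mixed strategies $\alpha_t,\beta_t$, which are then observed. The horizon $T$ is known.

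Write $\Pi_I=\sum_{t\in I}\alpha_t\beta_t^\top$ for an interval $I$, and $\Pi_t=\Pi_{[1,t]}$. For a nonnegative matrix $\pi$, define

$$u_A(\pi)=\sum_{a,b}\pi_{ab}\mathbf A_{ab},\qquad r_a(\pi)=\sum_{a',b}\pi_{a'b}(\mathbf A_{ab}-\mathbf A_{a'b}),\qquad r(\pi)=\max_a r_a(\pi),$$

$$\ell_{\mathcal F}(\pi)=\max_{f\in\mathcal F}\sum_{a,b}\pi_{ab}(\mathbf B_{a f(b)}-\mathbf B_{ab}).$$

Here $\mathcal F=\mathrm{ext}$ is the set of constant maps on $\mathcal B$, and $\mathcal F=\mathrm{swap}$ is the set of all maps. Thus $r$ is the optimizer's external regret and $\ell_{\mathcal F}$ is the learner's regret. All these functions are positively homogeneous, subadditive and $1$-Lipschitz in the entrywise norm $\|\cdot\|_1$.

**Learner** (Player B): A learner specifies, for each horizon, a map from histories to mixed strategies. It is *no-$\mathcal F$-regret* if $\ell_{\mathcal F}(\Pi_T)\le R(T)$ against every sequence of optimizer strategies, for some $R(T)=o(T)$. It is *adaptive* if this bound holds for every $\Pi_I$. This gives four classes. The smallest is that of adaptive no-swap-regret learners, and the largest is that of all no-external-regret learners.

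**Optimizer** (Player A): The optimizer knows $\mathbf A$ and receives a prediction $\mathbf B_{pred}$. It may randomize. It does not know $\mathbf B$ or, except in Section 3.6, the function $R$.

### 2.1 Advice, Consistency and Robustness

A *Stackelberg outcome* is a pair $(\alpha,b)$ maximizing $u_A(\alpha,b)$ subject to $b\in BR_B(\alpha)$. Its value is $V(\mathbf B)$. Let $(\alpha^\star,b^\star)$ be a Stackelberg outcome for $\mathbf B_{pred}$, and put $V=V(\mathbf B_{pred})$. With ties resolved in the optimizer's favor, the advice error of Handina et al. is

$$\Gamma(\mathbf B,\mathbf B_{pred})=V(\mathbf B)-\max_{b\in BR_B(\alpha^\star)}u_A(\alpha^\star,b).$$

**Definition 2.1.** An algorithm is *$\rho$-robust* if $\mathbb E\,r(\Pi_T)\le\rho T+o(T)$ uniformly over all opponents. Its *consistency* against a class of learners for $\mathbf B=\mathbf B_{pred}$ is the infimum over that class of $\liminf_T\mathbb E\,u_A(\Pi_T)/T$. The *frontier* of the class at $\rho$ is the supremum of consistency over $\rho$-robust algorithms.

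So $0$-robust means no-regret. From now on $\mathbf B=\mathbf B_{pred}$ unless another matrix is named. We make the following assumption throughout; it is Assumption 1 of Brown et al. (2023).

**Assumption 2.2.** In $(\mathbf A,\mathbf B_{pred})$, each action of either player is either never a best response, or the unique best response to some mixed strategy.

This holds for almost every game. Indeed, it fails for an action only if that action's largest margin over its rivals is exactly zero, and adding a constant to the action's payoffs shifts this margin.

## 3 THEORETICAL RESULTS

We define two benchmarks, compare them in an example, and then state the theorems. Proofs are in the appendix.

### 3.1 Two Benchmarks

Let $K_{\mathcal F}=\{\pi\in\Delta(\mathcal A\times\mathcal B):\ell_{\mathcal F}(\pi)\le0\}$. A distribution lies in $K_{\rm swap}$ exactly when it is a mixture of matrices $x_be_b^\top$ with $b\in BR_B(x_b)$. The first benchmark is the linear program

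$$V_\rho=\max\{u_A(\pi):\pi\in K_{\rm swap},\ r(\pi)\le\rho\}.$$

It is concave and nondecreasing in $\rho\ge0$, and $V_1=V$.

**Definition 3.1.** A distribution $\pi$ is *flat* if $a'\in BR_A(\pi(\cdot\mid a))$ for all rows $a,a'$ of positive probability, including $a'=a$. The *flat value* is

$$V^\flat_{\mathcal F}=\min\{u_A(\pi):\pi\in K_{\mathcal F},\ \pi\text{ flat}\}.$$

The flat distributions form a finite union of polytopes and include all Nash equilibria, so the minimum exists. A flat element of $K_{\rm swap}$ is a correlated equilibrium in which every action the optimizer uses is optimal after every recommendation. For each Nash equilibrium $(\alpha,\beta)$,

$$V^\flat_{\rm ext}\le V^\flat_{\rm swap}\le u_A(\alpha,\beta)\le V_0\le V. \tag{1}$$

### 3.2 Motivating Example: A $2\times4$ Game

For small $\eta>0$, let

$$\mathbf A=\begin{bmatrix}\eta^2&1-\eta&1-3\eta&1-\eta\\0&1-2\eta&1&1-2\eta\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}0&0.5&0.8&1\\1&0.8&0.5&0\end{bmatrix}.$$

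Let $p$ be the weight on row 1. The four columns are best responses for $p$ in $[0,\frac27]$, $[\frac27,\frac12]$, $[\frac12,\frac57]$ and $[\frac57,1]$, respectively. The unique Stackelberg outcome is row 1 with column 4. It is also a strict Nash equilibrium, so $V_\rho=V=1-\eta$ for all $\rho$.

No Nash equilibrium uses column 1. Such an equilibrium would have $p\le\frac27$ and use only columns 1 and 2, against which row 1 is strictly better. Hence every Nash equilibrium pays the optimizer at least $1-3\eta$.

Now consider

$$\pi=\frac1{3+5\eta}\begin{bmatrix}0&0&\eta&3\eta\\3&0&\eta&0\end{bmatrix}.$$

Given columns 1, 3 and 4, the conditional values of $p$ are $0$, $\frac12$ and $1$, so $\pi\in K_{\rm swap}$. Both rows of $\pi$ are orthogonal to the difference $(\eta^2,\eta,-3\eta,\eta)$ of the rows of $\mathbf A$, so $\pi$ is flat. Therefore $V^\flat_{\rm swap}\le2\eta$.

By the next theorem, any positive regret allowance lets the optimizer approach $1-\eta$ in this game. A no-regret optimizer cannot guarantee more than $2\eta$, even with perfect advice.

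### 3.3 The Exact Frontier

**Theorem 3.2 (Main theorem).** *For $\mathcal F\in\{\mathrm{ext},\mathrm{swap}\}$, the frontier against adaptive no-$\mathcal F$-regret learners is*

$$C_{\mathcal F}(\rho)=\begin{cases}V_\rho,&\rho>0,\\[2pt] V^\flat_{\mathcal F},&\rho=0.\end{cases}$$

*For each $\delta>0$, consistency $C_{\mathcal F}(\rho)-\delta$ is attained by a deterministic algorithm whose regret is at most $\rho T+O(\sqrt T)$ on every sequence. Against all no-$\mathcal F$-regret learners, the frontier is at most $C_{\mathcal F}(\rho)$.*

Most of the work is at $\rho=0$. The learner can enforce a flat distribution by breaking the optimizer's ties with small perturbations, each much larger than those before it. Conversely, the optimizer can play so that any sustained departure from flatness gives it negative regret. Once that regret is linear in $T$, the optimizer can spend it on leading the learner.

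### 3.4 Robustness Only Under Inaccurate Advice

Call an algorithm *$(\rho,\gamma)$-conditionally robust* if $\limsup_T\mathbb E\,r(\Pi_T)/T\le\rho$ against each adaptive no-swap-regret learner for each matrix $\mathbf B'$ with $\Gamma(\mathbf B',\mathbf B_{pred})\ge\gamma$. No uniformity is required. The dual guarantee of Handina et al. at threshold $\gamma$ implies $(0,\gamma)$-conditional robustness together with consistency at least $V-\gamma$.

**Theorem 3.3.** *Suppose the Stackelberg outcome is unique.*

1. *There is $\gamma_0>0$ such that, for all $\gamma\in(0,\gamma_0)$ and $\rho\ge0$, every $(\rho,\gamma)$-conditionally robust algorithm has consistency at most $V_\rho$ against each of the four classes.*
2. *If $0<\gamma\le\max_{a,b}\mathbf A_{ab}-\max_bu_A(\alpha^\star,b)$, then every $(0,\gamma)$-conditionally robust algorithm has consistency at most $V^\flat_{\mathcal F}$ against no-$\mathcal F$-regret learners, adaptive or not.*

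Robust algorithms are conditionally robust. Hence, against adaptive learners, part 1 is tight for every $\rho>0$ and part 2 is tight as well.

If the Stackelberg outcome is not a Nash equilibrium, then $V_0<V$. The dual guarantee then fails at every threshold below $\min\{\gamma_0,V-V_0\}$. This extends the main theorem of Handina et al. from one game to all such games.

### 3.5 Learners Without an Adaptive Guarantee

Let $\rho^\star=\max_a\mathbf A_{ab^\star}-V$ be the optimizer's regret at the Stackelberg outcome.

**Theorem 3.4.** *Let $C$ be the frontier of any of the four classes.*

1. *If the Stackelberg outcome is unique and $\rho>0$, then $C(\rho)=V$ if and only if $\rho\ge\rho^\star$.*
2. *For every $\rho\in[0,1]$, the supremum of $V-C(\rho)$ over games is $(1-\sqrt\rho)^2$.*

### 3.6 Learners With a Known Regret Bound

**Theorem 3.5.**

1. *Given $\rho\ge0$ and $1\le R\le T$, there is a deterministic algorithm with regret at most $\rho T+O(T^{2/3}R^{1/3})$ on every sequence. It earns at least $V_\rho T-O(T^{2/3}R^{1/3})$ against every learner whose external regret is at most $R$ on every interval. The constants depend only on the game.*
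2. *There is a $4\times3$ game with $V_0=V$ and the following property. Let $10\sqrt T\le R\le T$. Suppose a deterministic algorithm has regret at most $Q$ on every sequence, and earns at least $VT-Q$ against every learner whose swap regret is at most $R$ on every interval. Then $Q=\Omega(T^{2/3}R^{1/3})$.*

Taking $R=T/\log T$ covers, for large $T$, every learner with adaptive regret $O(T^\theta)$ for some unknown $\theta<1$. Against this class the frontier is $V_\rho$ for all $\rho\ge0$. The jump in Theorem 3.2 therefore comes from not knowing a sublinear bound on the learner's regret.

## 4 CONCLUSION

Against adaptive learners, the conflict between following advice and controlling regret has an exact description. A linear program gives the value of any positive regret allowance. With no allowance, the learner can select the worst flat equilibrium, which may be far worse than every Nash equilibrium. Against all four classes, the worst-case per-round loss $\Delta$ and regret $\rho$ satisfy $\sqrt\Delta+\sqrt\rho=1$.

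## Appendix

**Limitations and Future Directions.** For non-adaptive learners we give upper bounds in every game and the exact statements of Theorem 3.4, but not the full frontier of each game. For conditional robustness at $\rho=0$, the exact value is established only under the condition of Theorem 3.3(2), whose proof uses an indifferent learner. The lower bound of Theorem 3.5 is proved only for deterministic optimizers.

## A Proof details

### A.1 Three tools

By Assumption 2.2 there is $c>0$ with the following property. Every column $b$ that is ever a best response beats all other columns by at least $c$ against some $y_b\in\Delta(\mathcal A)$. Every row $a$ that is ever a best response beats all other rows by at least $c$ against some $z_a\in\Delta(\mathcal B)$.

**The algorithm SWAP.** For $d$ actions and gains in $[-1,1]^d$, there is a deterministic algorithm with swap regret at most $2d\sqrt T$ on every interval. To obtain it, apply the reduction of Blum and Mansour (2007) to $d$ copies of projected gradient ascent with step $T^{-1/2}$ (Zinkevich, 2003). Copy $j$ sees the gains scaled by the current probability $p_{t,j}$, so its regret on any interval is at most $\sqrt T+\frac d{2\sqrt T}\sum_tp_{t,j}^2$. The reduction is an identity in each round, so swap regret on the interval is at most the sum of these bounds.

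**Lemma A.1 (Scheduling).** *Let $\pi=\sum_{j=1}^dq_j\pi^j$ be a mixture of distributions with all $q_j>0$, and divide time into blocks of length $L$. The blocks can be labeled so that, if $\pi^j$ is used in every round of each block labeled $j$, the sum over the first $t$ rounds is within $(2d+2)L$ of $t\pi$ for every $t$.*

*Proof.* After $i$ blocks, choose a label $j$ that has been used at most $iq_j$ times. Inductively, each count after $i$ blocks is at most $iq_j+1$. The counts sum to $i$, so their $\ell_1$ distance from $iq$ is at most $2d$. An incomplete block adds at most $2L$. ∎

**Lemma A.2 (Leading).** *Let $\pi\in K_{\rm swap}$, $\varepsilon\in(0,1]$ and $D\ge0$. There is a deterministic routine $\mathrm{LEAD}(\pi,\varepsilon,D)$ for the last $T'\le T$ rounds with the following properties.*

1. *Its regret on those rounds is at most $D+1+2N\sqrt T$ on every sequence.*
2. *Suppose the learner's external regret is at most $R$ on every interval, and put*
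$$\mathcal E=(2M+4)(\varepsilon T+1)+\frac{4R}{c\varepsilon^2}.$$
*If $D\ge\max\{r(\pi),0\}\,T+\mathcal E$, the routine earns at least $u_A(\pi)T'-\mathcal E$.*

*Proof.* Write $\pi=\sum_bq_bx_be_b^\top$ with $b\in BR_B(x_b)$, omitting terms of zero weight. Apply Lemma A.1 with $L=\lceil\varepsilon T\rceil$. In a block labeled $b$, play $(1-\varepsilon)x_b+\varepsilon y_b$. Switch permanently to SWAP once the regret since the start of the routine exceeds $D$. This gives part 1.

Before the switch, the label of a block beats every other column by at least $c\varepsilon$. So the learner puts total weight at most $R/(c\varepsilon)$ on other columns during that block. There are at most $2/\varepsilon$ blocks. The cumulative play in the first $t$ rounds of the routine therefore differs from $t\pi$ by at most

$$(2M+2)L+2\varepsilon T+\frac{4R}{c\varepsilon^2}\le\mathcal E.$$

The regret is thus at most $t\,r(\pi)+\mathcal E\le D$. The switch never occurs, and part 2 follows. ∎

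### A.2 Proof of Theorem 3.2

Enlarging the class of learners can only lower the frontier, so it suffices to treat adaptive learners.

**Step 1: the upper bound $V_\rho$, for all $\rho\ge0$.** Let the learner run SWAP against a $\rho$-robust optimizer, and put $\pi_T=\mathbb E\,\Pi_T/T$. By convexity, $\ell_{\rm swap}(\pi_T)\le o(1)$ and $r(\pi_T)\le\rho+o(1)$. Every limit point of $\pi_T$ is feasible for the program defining $V_\rho$. Hence $\limsup_Tu_A(\pi_T)\le V_\rho$.

**Step 2: the lower bound for $\rho>0$.** Fix $\rho'\in(0,\rho)$, a distribution $\pi$ attaining $V_{\rho'}$, and $\varepsilon$ with $(2M+4)\varepsilon<\rho-\rho'$. Run $\mathrm{LEAD}(\pi,\varepsilon,\rho T)$. Its regret is at most $\rho T+O(\sqrt T)$.

For each adaptive learner, the hypothesis of Lemma A.2(2) holds for large $T$. The consistency is therefore at least $V_{\rho'}-(2M+4)\varepsilon$. By concavity, $V_{\rho'}\to V_\rho$ as $\rho'\uparrow\rho$.

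**Step 3: the upper bound at $\rho=0$.** Suppose the optimizer's expected regret is at most $Q=o(T)$ against every opponent, where $Q\ge1$. Let

$$\pi=\sum_{a\in S}p_ae_a(\beta^a)^\top\in K_{\mathcal F}$$

be flat, with $p_a>0$ for $a\in S$. We construct an adaptive no-$\mathcal F$-regret learner that holds the optimizer to $u_A(\pi)$.

For large $T$, let $n$ be the largest integer with $n^{2n+2}Q\le T$. Then $n\to\infty$. Put

$$L=\lceil T/n\rceil,\qquad \varepsilon_i=n^{-2(n+1-i)}\quad(0\le i\le n),$$

so that $Q\le\varepsilon_0T$. Label the at most $n$ blocks of length $L$ by $a_1,a_2,\ldots\in S$ using Lemma A.1. The *script* plays

$$(1-\varepsilon_i)\beta^{a_i}+\varepsilon_iz_{a_i}$$

throughout block $i$. Let $w_i$ be the total weight that the optimizer, facing the script, puts on rows other than $a_i$ in block $i$.

To bound $w_i$, consider the opponent who follows the script through block $i$ and plays $\beta^{a_i}$ afterwards. The optimizer's regret with respect to $a_i$ has three parts.

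- Earlier blocks contribute at least $-\varepsilon_{i-1}T$, because flatness makes $a_i$ a best response to every $\beta^{a_j}$.
- Block $i$ contributes at least $c\varepsilon_iw_i$.
- Later rounds contribute at least $0$.

Consequently $c\varepsilon_i\mathbb E w_i\le Q+\varepsilon_{i-1}T\le2\varepsilon_{i-1}T$. Summing over blocks gives

$$\mathbb E\sum_iw_i\le\frac{2T}{cn}. \tag{2}$$

Our learner follows the script until the optimizer's accumulated weight on unscheduled rows exceeds $T/\sqrt n$. It then runs SWAP. Against any sequence whatever, at every time $t$ up to the switch,

$$\|\Pi_t-t\pi\|_1\le\mathcal E_T:=(2N+2)L+\frac{2T}{n^2}+\frac{2T}{\sqrt n}+2=o(T).$$

Since $\ell_{\mathcal F}(\pi)\le0$, the learner's $\mathcal F$-regret on every interval is at most $2\mathcal E_T+2M\sqrt T=o(T)$. So it belongs to the required class.

By (2) and Markov's inequality, it leaves the script against our optimizer with probability at most $2/(c\sqrt n)$. The optimizer's expected payoff is therefore at most $u_A(\pi)T+o(T)$. Choose $\pi$ to attain $V^\flat_{\mathcal F}$.

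**Step 4: the lower bound at $\rho=0$.**

*Measuring flatness.* Let

$$\sigma(\pi)=\sum_{a'}\max_{a''}\sum_b\pi_{a'b}(\mathbf A_{a''b}-\mathbf A_{a'b})$$

be the optimizer's swap regret. For every row $a$,

$$\sigma(\pi)-r_a(\pi)=\sum_{a'}\max_{a''}\sum_b\pi_{a'b}(\mathbf A_{a''b}-\mathbf A_{ab})\ge0.$$

Equality holds exactly when $a$ is a best response to every conditional $\pi(\cdot\mid a')$. For nonempty $S\subseteq\mathcal A$, let $m_S(\pi)$ be the mass of the rows outside $S$, and set

$$f_S(\pi)=m_S(\pi)+\sum_{a\in S}\bigl(\sigma(\pi)-r_a(\pi)\bigr).$$

This function is continuous and nonnegative, and it vanishes only at flat distributions.

Fix $\delta>0$. On the compact set of distributions with $u_A\le V^\flat_{\mathcal F}-\delta$, each function $f_S+\max\{\ell_{\mathcal F},0\}$ is positive, and hence bounded away from zero. So there is $H<\infty$ such that, for all distributions $\pi$ and all nonempty $S$,

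$$u_A(\pi)\ge V^\flat_{\mathcal F}-\delta-H\bigl(f_S(\pi)+\max\{\ell_{\mathcal F}(\pi),0\}\bigr). \tag{3}$$

*The algorithm.* Fix an integer $n$, independent of $T$. Put $\kappa=n^{-1/2}$ and $L=\lfloor T/n\rfloor$, and let $\pi^0$ attain $V_0$. Write $G_a^i=r_a(\Pi_{iL})$ and $G^i=\max_aG_a^i$, with $G_a^0=0$. At the start of block $i=1,\dots,n$, of length $L$, proceed as follows.

- If $G^{i-1}\le-L$, run $\mathrm{LEAD}\bigl(\pi^0,\frac1{(4M+8)n},L\bigr)$ for all remaining rounds.
- Otherwise let $S_i=\{a:G_a^{i-1}>-2L\}$, which is nonempty. During the block, run a fresh copy of SWAP on the gains $u_A(a,\beta_t)-\kappa\mathbf 1[a\notin S_i]$.

If LEAD is never called, play arbitrarily in the fewer than $n$ leftover rounds.

Let $k\le n$ be the number of blocks played by the second rule. For $i\le k$, let $\pi_i$ be the average play in block $i$, and let $m_i=m_{S_i}(\pi_i)$. With $\xi=2N\sqrt T/L=o(1)$, the guarantee of SWAP gives

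$$\sigma(\pi_i)\le\kappa+\xi,\qquad r_a(\pi_i)\le\xi-\kappa m_i\quad(a\in S_i). \tag{4}$$

*Robustness.* In block $i\le k$, the regret with respect to a row in $S_i$ rises by at most $\xi L$. The regret with respect to any other row ends at or below $-L$. Thus $G^i\le i\xi L\le2nN\sqrt T$. If LEAD is called, the final regret is at most $-L+L+1+2N\sqrt T$. In either case the regret is $O(\sqrt T)$ on every sequence.

*The blocks are nearly flat on average.* For $i<k$ we have $G^i>-L$. A row attaining $G^i$ therefore had regret above $-2L$ one block earlier, and so lies in $S_i$. By (4),

$$G^i\le G^{i-1}+L(\xi-\kappa m_i).$$

Summing over $i<k$, and using $G^{k-1}>-L$ and $m_k\le1$, gives

$$\sum_{i\le k}m_i\le1+\frac{1+n\xi}{\kappa}. \tag{5}$$

Next fix a row $a$, and follow the truncated regret $\max\{G_a^i,-3L\}$. In a block with $a\in S_i$ it changes by exactly $Lr_a(\pi_i)$. In any other block it rises by at most $L(\kappa+\xi)$, because $r_a\le\sigma$. It starts at $0$ and ends at or above $-3L$. Hence

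$$\sum_{i\le k:\ a\in S_i}\bigl(-r_a(\pi_i)\bigr)\le3+n(\kappa+\xi). \tag{6}$$

Combining (4), (5) and (6),

$$\sum_{i\le k}f_{S_i}(\pi_i)\le1+\sqrt n+N(3+2\sqrt n)+o(1)\le7N\sqrt n+o(1).$$

*Consistency.* Against an adaptive no-$\mathcal F$-regret learner, $\ell_{\mathcal F}(\pi_i)\le R(T)/L=o(1)$. By (3), the first $k$ blocks earn at least

$$kL(V^\flat_{\mathcal F}-\delta)-\frac{7HN}{\sqrt n}\,T-o(T).$$

If LEAD is called, its error is $\mathcal E=T/(2n)+o(T)$, which is at most $L$ for large $T$. Since $r(\pi^0)\le0$, Lemma A.2 shows that it earns at least $(T-kL)V_0-\mathcal E$. By (1), $V_0\ge V^\flat_{\mathcal F}$. The consistency is therefore at least

$$V^\flat_{\mathcal F}-\delta-\frac{7HN}{\sqrt n}-\frac1{2n}.$$

The constant $H$ does not depend on $n$. Taking $\delta$ small and then $n$ large completes the proof. ∎

### A.3 Proof of Theorem 3.3

**Part 1.** Suppose first that $BR_B(\alpha^\star)=\{b^\star\}$. Then $\alpha^\star$ is a best response to $b^\star$, since otherwise a small shift toward a better row would improve on the Stackelberg value. Hence $V_\rho=V$. A learner running SWAP holds every optimizer to $V$, by Step 1 above with $\rho=1$.

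Otherwise, put

$$\gamma_0=V-\max_{b\in BR_B(\alpha^\star)\setminus\{b^\star\}}u_A(\alpha^\star,b),$$

which is positive by uniqueness. Let $\mathbf J$ have zeros in column $b^\star$ and ones elsewhere, and define

$$\mathbf B^j=(1-1/j)\mathbf B_{pred}+\mathbf J/j.$$

Under $\mathbf B^j$, the best responses to $\alpha^\star$ are exactly $BR_B(\alpha^\star)\setminus\{b^\star\}$. For each fixed $\varepsilon>0$ and all large $j$, column $b^\star$ remains a best response to $(1-\varepsilon)\alpha^\star+\varepsilon y_{b^\star}$. So $\liminf_jV(\mathbf B^j)\ge V$. For $\gamma<\gamma_0$ it follows that $\Gamma(\mathbf B^j,\mathbf B_{pred})\ge\gamma$ for all large $j$.

For each such $j$, conditional robustness gives a horizon $T_j$ beyond which the optimizer's expected regret against SWAP run on $\mathbf B^j$ is at most $(\rho+1/j)T$. Choose $j(T)\to\infty$ slowly enough that $T\ge T_{j(T)}$ for all large $T$.

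Consider the learner who, at horizon $T$, runs SWAP on $\mathbf B^{j(T)}$. Measured with $\mathbf B_{pred}$, its swap regret on every interval is at most $2M\sqrt T+2T/j(T)=o(T)$. It is therefore an adaptive no-swap-regret learner for which the advice is exact.

The optimizer observes only the play, so its expected regret against this learner is at most $\rho T+o(T)$. The limit argument of Step 1 now bounds its average payoff by $V_\rho+o(1)$.

**Part 2.** Under the zero matrix every column is always a best response. Thus

$$\Gamma(\mathbf 0,\mathbf B_{pred})=\max_{a,b}\mathbf A_{ab}-\max_bu_A(\alpha^\star,b)\ge\gamma,$$

and every opponent is an adaptive no-swap-regret learner for $\mathbf 0$. At each horizon, choose an opponent that maximizes the optimizer's expected regret to within $1$. Conditional robustness against this single learner shows that the algorithm is $0$-robust. Theorem 3.2 applies. ∎

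### A.4 Proof of Theorem 3.4

**The algorithm.** Let $\rho>0$. Play $(1-\varepsilon)\alpha^\star+\varepsilon y_{b^\star}$ until the regret exceeds $\rho T$, and then run SWAP. This algorithm is $\rho$-robust.

If this strategy were played for all $T$ rounds, a learner with external regret at most $R$ would put total weight at most $R/(c\varepsilon)$ outside $b^\star$. The same bound therefore holds up to the switch. At all such times,

$$\|\Pi_t-t\alpha^\star e_{b^\star}^\top\|_1\le\zeta T,\qquad \zeta=2\varepsilon+\frac{2R}{c\varepsilon T}.$$

If there is no switch, the average payoff is at least $V-\zeta$. If the switch occurs at time $xT$, then $\rho^\star x\ge\rho-\zeta$, and the average payoff is at least $V-V(1-x)-\zeta$. Taking $\varepsilon$ small and then $T$ large makes $\zeta$ arbitrarily small.

**Part 1.** If $\rho\ge\rho^\star$, then $1-x\le\zeta/\rho$, so $C(\rho)\ge V$. Step 1 of Section A.2 gives $C(\rho)\le V_\rho\le V$.

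By uniqueness, the only element of $K_{\rm swap}$ with payoff $V$ is $\alpha^\star e_{b^\star}^\top$, whose regret is $\rho^\star$. If $\rho<\rho^\star$, it follows that $C(\rho)\le V_\rho<V$.

**Part 2.** Since $\rho^\star\le1-V$, we have $(1-V)x\ge\rho-\zeta$. By Cauchy–Schwarz,

$$\sqrt{V(1-x)}+\sqrt{(1-V)x}\le1.$$

For $\zeta<\rho$ this gives $V(1-x)\le(1-\sqrt{\rho-\zeta})^2$. Hence $V-C(\rho)\le(1-\sqrt\rho)^2$.

For the matching example, put $s=\sqrt\rho$ and

$$\mathbf A=\begin{bmatrix}1-s&0\\1&\eta\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}\eta&0\\0&1-\eta\end{bmatrix}.$$

Assumption 2.2 holds, and $V\ge1-s$. Suppose $\pi\in K_{\rm swap}$ gives column 1 mass $q$. Then $\pi_{11}\ge(1-\eta)q$, so $r_2(\pi)\ge s(1-\eta)q$. The constraint $r(\pi)\le\rho$ forces $q\le s/(1-\eta)$. Therefore

$$C(\rho)\le V_\rho\le\frac{s(1-s+\eta)}{1-\eta}+\eta.$$

As $\eta\to0$, the resulting lower bound on $V-C(\rho)$ tends to $(1-s)^2$.

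For $\rho=0$ the loss is trivially at most $1$, and it is at least $1-3\eta$ in the game of Section 3.2. ∎

### A.5 Proof of Theorem 3.5

**Part 1.** Let $\pi$ attain $V_\rho$, and put $\varepsilon=(R/T)^{1/3}$. Then $\mathcal E=O(T^{2/3}R^{1/3})$ in Lemma A.2. The routine $\mathrm{LEAD}(\pi,\varepsilon,\rho T+\mathcal E)$ has both guarantees.

**Part 2.** Index the columns by $0,1,2$, and take

$$\mathbf A=\begin{bmatrix}\frac14&1&0\\0&0&0\\\frac14&0&1\\0&0&0\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}\frac12&\frac14&0\\\frac12&\frac34&0\\\frac12&0&\frac14\\\frac12&0&\frac34\end{bmatrix}.$$

Assumption 2.2 holds. For $b\in\{1,2\}$, let $g_b(\alpha)=u_B(\alpha,b)-\frac12$ be the advantage of column $b$ over column $0$. Checking each row gives

$$g_1+g_2\le-\tfrac14,\qquad u_A(\alpha,b)\le\tfrac12-2g_b(\alpha),\qquad u_A(\alpha,0)\le\tfrac14. \tag{7}$$

So $V\le\frac12$. The uniform distribution on the row–column pairs $(1,1),(2,1),(3,2),(4,2)$ lies in $K_{\rm swap}$, pays $\frac12$ and has $r=0$. Thus $V_0=V=\frac12$.

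We may round $Q$ up to a positive integer. We may also assume $Q\le T/100$, since otherwise the claim is immediate. Put $\lambda=4Q/T$.

*The learner.* It simulates the deterministic optimizer to predict $\alpha_t$, and switches to SWAP if a prediction ever fails. It keeps two counters $D_1,D_2$, initially zero, and plays as follows.

- If some $b\in\{1,2\}$ has $g_b(\alpha_t)>\lambda$ or $D_b+g_b(\alpha_t)>R/4$, play $b$.
- Otherwise play $0$, and replace each $D_b$ by $\max\{D_b+g_b(\alpha_t),0\}$.

Each counter stays at most $R/4$. So column $b\ne0$ is played only when $g_b>0$, in which case it is the unique best response. On any interval with correct predictions, the gain from replacing column $0$ by $b$ is at most the final value of $D_b$. Against every sequence, the swap regret on every interval is therefore at most $R/4+1+6\sqrt T\le R$.

We also have the invariant

$$D_1+D_2\le R/4. \tag{8}$$

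Indeed, if both counters are positive after an update, their sum has decreased by (7). Otherwise the sum equals a single counter.

*Counting rounds.* Against our optimizer all predictions are correct. By (7), no round pays more than $\frac12$, and by hypothesis the total shortfall from $\frac12$ is at most $Q$. Hence column $0$ is played at most $4Q$ times. Call a round *costly* if some $g_b(\alpha_t)>\lambda$. There are at most $Q/(2\lambda)=T/8$ costly rounds.

Let $n_b(t)$ count the plays of column $b\in\{1,2\}$ up to time $t$. An opponent who played column $b$ in all later rounds would give the optimizer regret at least $n_b(t)-t/2$. So $n_b(t)\le t/2+Q$ for both $b$, and consequently $n_b(t)\ge t/2-5Q$.

Divide time into windows of length $P=36Q$. In each full window, each of columns 1 and 2 is played at least $P/2-6Q=P/3$ times. At most $3T/(8P)$ windows contain $P/3$ or more costly rounds. Since $Q\le T/100$, at least $T/(4P)$ full windows remain.

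In each remaining window, for each $b\in\{1,2\}$, there is a non-costly round in which $b$ is played. At that round $D_b>R/4-\lambda$, and by (8) the other counter is below $\lambda$. Between these two rounds, one counter therefore rises by more than $R/4-2\lambda\ge R/8$.

A counter rises only when column $0$ is played, and by at most $\lambda$ each time. So the window contains at least $R/(8\lambda)$ plays of column $0$. Summing over windows,

$$4Q\ge\frac T{144Q}\cdot\frac{RT}{32Q},$$

which gives $Q=\Omega(T^{2/3}R^{1/3})$. ∎
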